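\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\title{A Short Proof of the Existence Theorem for\\
Generalized Multi-Source Weber Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long, Nam, Tai and Tammer proved that the multi-source Weber problem with
compact targets and minimal time costs has a nonempty closed set of global
solutions. We obtain this theorem from one application of the Weierstrass
theorem. When each center carries the cocompact topology, the entire space of
configurations is compact and the objective is still lower semicontinuous. The
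proof requires no estimates, case distinctions or auxiliary optimization
problems. We also give short proofs of their compactness criterion and Lipschitz
bounds, and show that the global solution mapping is upper semicontinuous
exactly where its value is compact.
\end{abstract}

\section{Introduction}

The Fermat--Torricelli problem asks where to place one facility so that its total
distance to given points is least. Allowing $k$ facilities, with each point served
by the nearest one, gives the multi-source Weber problem \cite{Cooper}. For
$k\ge2$ the objective is no longer coercive, because one facility can move off to
infinity while the cost stays bounded. This is the obstacle that an existence
proof has to overcome.

Several recent papers treat this problem with distances measured by a Minkowski
gauge. For point targets, existence is proved in \cite{LNTV}, stability is studied
in \cite{HLNY}, and product constraints are added in \cite{LN}. The corresponding
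constrained $k$-center problem is treated in \cite{L}.

Minimal time functions allow the targets to be sets; see \cite{MN} for the case of
one facility. Long, Nam, Tai and Tammer \cite{LNTT} developed the multi-source
theory for arbitrary compact targets. Their main theorem, on which their analysis
of global solutions rests, says that the solution set is nonempty and closed
\cite[Theorem~4.1]{LNTT}.

These works handle the lack of coercivity in three ways. In \cite{LNTT}, an explicit
radius is computed, and centers beyond it are moved back without increasing the
cost. In \cite[Theorem~2.2]{LN}, the components of a minimizing sequence are
separated into bounded and escaping ones, and the latter are replaced. In
\cite[Theorem~2.3]{L}, following the classical location--allocation decomposition,
one solves single-facility problems for every partition of the targets and selects
the best partition.

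Here we observe that a change of topology makes all of these steps unnecessary. The
topology is classical and comes from the work of de Groot and his collaborators
\cite{dG}. The closest device known to us is used in vector quantization, where
codewords are allowed to take the value $\infty$ \cite{SG}. Our argument adds no
point to the space, so the objective need not be extended and no infinite center has
to be removed afterwards.

Section~\ref{pre} states the problem, and Section~\ref{aux} contains the elementary
facts that we need. Section~\ref{exist} proves the main result,
Theorem~\ref{main}, and then the compactness criterion. Sections~\ref{lip}
and~\ref{stab} concern perturbations of the targets and play no part in the existence
proof. No result of \cite{LNTT} is assumed, and local solutions are not discussed.

We write $\|\cdot\|$ for the Euclidean norm and $A-rF=\{a-rp\mid a\in A,\ p\in F\}$.
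For subsets of Euclidean spaces, topological terms have their usual meaning unless
another topology is named. Compact spaces are not required to be Hausdorff.

\section{Preliminaries}\label{pre}

Fix a compact convex set $F\subset\R^d$ with $0\in\operatorname{int}F$.

\begin{definition}
For a nonempty compact set $A\subset\R^d$, the \emph{minimal time} from $u\in\R^d$
to $A$ is
\[
T_F(u,A)=\inf\{t\ge0\mid (u+tF)\cap A\neq\emptyset\}.
\]
It is finite because $0\in\operatorname{int}F$.
\end{definition}

Let $m,k\ge1$, $I=\{1,\dots,m\}$ and $J_k=\{1,\dots,k\}$. Given nonempty compact
targets $\Omega^1,\dots,\Omega^m\subset\R^d$, which may overlap and need not be
convex, the \emph{generalized multi-source Weber problem} is to minimize
\begin{equation}\label{P}
f_k(x)=\sum_{i\in I}\min_{j\in J_k}T_F(x^j,\Omega^i),
\qquad x=(x^1,\dots,x^k)\in\R^{dk}.
\end{equation}
Put $v_k=\inf f_k$ and $S_k=\{x\in\R^{dk}\mid f_k(x)=v_k\}$. By convention,
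$v_0=+\infty$.

\begin{definition}
The \emph{cocompact topology} $\tau$ on $\R^d$ is the topology whose closed sets are
$\R^d$ and the compact subsets of $\R^d$. We denote by $\tau^k$ the product of $k$
copies of $\tau$, a topology on $\R^{dk}=(\R^d)^k$.
\end{definition}

The indicated family is stable under finite unions and arbitrary intersections, so
$\tau$ is a topology. Since compact sets are closed, $\tau$ and $\tau^k$ are coarser
than the Euclidean topologies.

\section{Auxiliary results}\label{aux}

The existence proof uses only the following property of minimal time functions.

\begin{lemma}\label{level}
If $A\subset\R^d$ is nonempty and compact and $r\ge0$, then
\[
\{u\in\R^d\mid T_F(u,A)\le r\}=A-rF,
\]
and this set is compact.
\end{lemma}

\begin{proof}
Since $A$ and $F$ are compact, the set of $t\ge0$ for which $u+tF$ meets $A$ is
closed. It is also an interval unbounded above, because $tF$ increases with $t$.
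Hence $T_F(u,A)\le r$ if and only if $u+rF$ meets $A$, that is, $u\in A-rF$. This
set is a continuous image of $A\times F$.
\end{proof}

The next two lemmas are standard topology, included for completeness.

\begin{lemma}\label{compact}
The space $(\R^{dk},\tau^k)$ is compact.
\end{lemma}

\begin{proof}
A nonempty member of a $\tau$-open cover of $\R^d$ omits only a compact set. All
members are open in the Euclidean sense, so finitely many of them cover that set.
Thus $(\R^d,\tau)$ is compact, and a product of finitely many compact spaces is
compact \cite[Theorem~26.7]{Munkres}.
\end{proof}

A real function $g$ on a topological space is \emph{lower semicontinuous} (lsc) if
all its sublevel sets $\{g\le r\}$ are closed.

\begin{lemma}\label{lsc}
On any topological space, finite minima and finite sums of lsc functions are lsc. On
a nonempty compact space, the minimizers of an lsc function form a nonempty closed
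set \textup{(}the Weierstrass theorem\textup{)}.
\end{lemma}

\begin{proof}
If $g$ and $h$ are lsc, then the sets
\[
\{\min(g,h)>r\}=\{g>r\}\cap\{h>r\},\qquad
\{g+h>r\}=\bigcup_{s\in\R}\big(\{g>s\}\cap\{h>r-s\}\big)
\]
are open. The set of minimizers of $g$ is the intersection of the nested nonempty
closed sets $\{g\le r\}$, $r>\inf g$. In a compact space such an intersection is
nonempty.
\end{proof}

\section{Existence and compactness of optimal solutions}\label{exist}

\subsection{Existence}

The following is Theorem~4.1 of \cite{LNTT}. The standing assumptions $m\ge2$ and
$k\le m$ of that paper are not needed.

\begin{theorem}\label{main}
The set $S_k$ of global minimizers of \eqref{P} is nonempty and closed.
\end{theorem}

\begin{proof}
By Lemma~\ref{level}, the sublevel sets of $T_F(\cdot,\Omega^i)$ are compact, hence
$\tau$-closed. So each function $x\mapsto T_F(x^j,\Omega^i)$ is $\tau^k$-lsc, and so
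is $f_k$, a finite sum of finite minima of these functions. Since
$(\R^{dk},\tau^k)$ is compact, the Weierstrass theorem shows that $S_k$ is nonempty
and $\tau^k$-closed. In particular, it is closed in the Euclidean topology.
\end{proof}

\begin{remark}
The topology must be changed one center at a time. Lower semicontinuity of $f_k$ for
the cocompact topology of $\R^{dk}$ would force its proper sublevel sets to be
bounded, which is false for $k\ge2$. The product topology has more closed sets, such
as $K\times\R^{d(k-1)}$ with $K$ compact, and is nevertheless compact.
\end{remark}

\begin{remark}
The proof in \cite{LNTT} uses the gauge representation of $T_F$, its comparison with
the norm, its Lipschitz continuity and its triangle inequality. None of these is
used above. Nor do we have to construct a competing configuration and compare its
cost, as is done in each of \cite{LNTT,LN,L}.
\end{remark}

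\begin{remark}
The proof of Lemma~\ref{compact} also shows that every closed subset of $\R^d$ is
$\tau$-compact. Hence Theorem~\ref{main} holds, with the same proof, under
constraints $x^j\in C^j$ with each $C^j$ nonempty and closed. The sum in \eqref{P}
may also be replaced by a maximum, since maxima of lsc functions are lsc. Taking
singleton targets and replacing $F$ by $-F$, we recover \cite[Theorem~2.2]{LN} and
the existence and closedness assertions of \cite[Theorem~2.3]{L}.
\end{remark}

\subsection{Compactness}

For $r\ge0$, let $K_r$ be the compact set $\bigcup_{i\in I}(\Omega^i-rF)$. The next
lemma rests on the observation, also used in \cite[Proposition~2.8]{LN}, that a
center which serves some target cannot be far away.

\begin{lemma}\label{bounded}
If $0\le r<v_{k-1}$, then $\{f_k\le r\}$ is a compact subset of $(K_r)^k$. In
particular, $S_1$ is compact.
\end{lemma}

\begin{proof}
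The set is closed because $f_k$ is $\tau^k$-lsc. Let $f_k(x)\le r$ and $j\in J_k$.
The center $x^j$ attains the inner minimum in \eqref{P} for some $i$. This is trivial
if $k=1$. If it failed for $k\ge2$, deleting $x^j$ would leave the cost unchanged and
give $v_{k-1}\le r$. For this $i$ we have $T_F(x^j,\Omega^i)\le f_k(x)\le r$, so
$x^j\in K_r$ by Lemma~\ref{level}.
\end{proof}

The equivalence of (a) and (b) below is \cite[Theorem~4.5]{LNTT}. Condition (c)
expresses it in terms of the targets alone. The step (c)$\Rightarrow$(b) is the
argument given for disjoint targets in \cite[Theorem~4.9]{LNTT}.

\begin{theorem}\label{criterion}
For $k\ge2$, the following conditions are equivalent:
\begin{enumerate}
\item[\rm(a)] $S_k$ is compact;
\item[\rm(b)] $v_k<v_{k-1}$;
\item[\rm(c)] no set of at most $k-1$ points meets every target.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{level} with $r=0$, we have $T_F(u,\Omega^i)=0$ exactly when
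$u\in\Omega^i$.

(a)$\Rightarrow$(c). If $\{y^1,\dots,y^{k-1}\}$ meets every target, then
$f_k(y^1,\dots,y^{k-1},u)=0$ for all $u\in\R^d$, so $S_k$ is unbounded.

(c)$\Rightarrow$(b). By Theorem~\ref{main} there is $y\in S_{k-1}$. Some target
$\Omega^i$ contains no component of $y$, so the $i$th term of $f_{k-1}(y)$ is
positive. Adding a center in $\Omega^i$ makes this term zero and increases no other
term.

(b)$\Rightarrow$(a). Apply Lemma~\ref{bounded} with $r=v_k$.
\end{proof}

Thus compactness of $S_k$ does not depend on $F$. It holds, for example, when the
targets are pairwise disjoint and $k\le m$.

\section{Lipschitz continuity of the objective and the optimal value}\label{lip}

Let $\K$ be the family of nonempty compact subsets of $\R^d$, with the Hausdorff
metric $d_\K$. For $\Omega,\Theta\in\K^m$ put
$d_{\K^m}(\Omega,\Theta)=\max_{i\in I}d_\K(\Omega^i,\Theta^i)$. We now display the
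dependence on the targets by writing $f_k(x,\Omega)$, $v_k(\Omega)$ and
$S_k(\Omega)$. Let
\[
F^\circ=\{y\in\R^d\mid\langle y,p\rangle\le1\text{ for all }p\in F\},\qquad
\ell=\|F^\circ\|=\max_{y\in F^\circ}\|y\|\in(0,\infty).
\]
The following bounds are Theorems~5.4 and~5.5 of \cite{LNTT}.

\begin{proposition}\label{lipschitz}
For all $x,z\in\R^{dk}$ and $\Omega,\Theta\in\K^m$,
\begin{align*}
|f_k(x,\Omega)-f_k(z,\Theta)|&\le m\ell\big(\|x-z\|+d_{\K^m}(\Omega,\Theta)\big),\\
|v_k(\Omega)-v_k(\Theta)|&\le m\ell\,d_{\K^m}(\Omega,\Theta).
\end{align*}
\end{proposition}

\begin{proof}
A closed convex set containing $0$ equals its bipolar \cite[Theorem~14.5]{Rock}.
Therefore $\|w\|\le1$ implies $w/\ell\in F^{\circ\circ}=F$. Put
$\delta=\|x-z\|+d_{\K^m}(\Omega,\Theta)$, fix $i$ and $j$, and let
$t=T_F(x^j,\Omega^i)$. By Lemma~\ref{level} there is $a\in\Omega^i$ with
$a-x^j\in tF$. If $b$ is a point of $\Theta^i$ nearest to $a$, then
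\[
b-z^j=(a-x^j)+\big[(b-a)+(x^j-z^j)\big]\in tF+\ell\delta F=(t+\ell\delta)F.
\]
Thus $T_F(z^j,\Theta^i)\le T_F(x^j,\Omega^i)+\ell\delta$. Minimizing over $j$,
summing over $i$ and using symmetry gives the first bound. The second follows by
setting $z=x$ and taking infima over $x$.
\end{proof}

\section{Stability of the global solution mapping}\label{stab}

\begin{definition}
The mapping $S_k$ is \emph{upper semicontinuous} at $\Omega\in\K^m$ if every open set
containing $S_k(\Omega)$ contains $S_k(\Theta)$ for all $\Theta$ sufficiently close
to $\Omega$.
\end{definition}

This property is proved in \cite[Theorem~6.4]{LNTT} under the hypothesis that all
nearby solution sets lie in one compact set, and in \cite[Theorem~4.6]{HLNY} for
distinct point targets. Both statements follow from the next theorem and the results
of Section~\ref{exist}.

\begin{theorem}
The mapping $S_k$ is upper semicontinuous at $\Omega\in\K^m$ if and only if
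$S_k(\Omega)$ is compact.
\end{theorem}

\begin{proof}
Suppose that $S_k(\Omega)$ is compact, and let $V\supset S_k(\Omega)$ be open. If
$d_{\K^m}(\Omega,\Theta)\le\delta$, then Proposition~\ref{lipschitz} gives
\[
S_k(\Theta)\subset L_\delta:=\{x\mid f_k(x,\Omega)\le v_k(\Omega)+2m\ell\delta\}.
\]
We have $v_k(\Omega)<v_{k-1}(\Omega)$ by Theorem~\ref{criterion}, or by convention
if $k=1$. So $L_\delta$ is compact for small $\delta>0$, by Lemma~\ref{bounded}. The
nested compact sets $L_\delta\setminus V$ have intersection
$S_k(\Omega)\setminus V=\emptyset$. Hence $L_\delta\subset V$ for some $\delta>0$,
as required.

Now suppose that $S_k(\Omega)$ is not compact. Then $k\ge2$, and
$v_{k-1}(\Omega)=v_k(\Omega)=0$ because condition (c) of Theorem~\ref{criterion}
fails. The continuous function $f_{k-1}(\cdot,\Omega)$ vanishes somewhere, and it
exceeds $1$ when all centers lie outside $K_1$. For each $n\ge1$ we can therefore
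choose $y_n\in\R^{d(k-1)}$ with $f_{k-1}(y_n,\Omega)=1/n$. Choose also
$u_n\notin K_1$ with $\|u_n\|\ge n$, and put $x_n=(y_n,u_n)$.

Since $T_F(u_n,\Omega^i)>1$ for all $i$, we have $f_k(x_n,\Omega)=1/n>0$. Since also
$\|x_n\|\to\infty$, the set $V=\R^{dk}\setminus\{x_n\mid n\ge1\}$ is open and
contains $S_k(\Omega)$. The targets $\Omega_n^i=\Omega^i-\frac1nF$ converge to
$\Omega^i$ in $\K$, and by Lemma~\ref{level} each $\Omega_n^i$ contains a component
of $y_n$. Thus $f_k(x_n,\Omega_n)=0$, so $x_n\in S_k(\Omega_n)\setminus V$ for
every $n$. Hence $S_k$ is not upper semicontinuous at $\Omega$.
\end{proof}

\section{Conclusion}

Existence of solutions to the generalized multi-source Weber problem depends only on
the compactness of the sublevel sets of the individual costs. Taking a minimum over
several centers destroys that property, but it preserves lower semicontinuity for
the product of cocompact topologies, which is all that the Weierstrass theorem
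needs. The solution set is compact, and the solution mapping is upper
semicontinuous, precisely when fewer than $k$ points cannot meet all the targets.

\end{document}
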